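# A Short Self-Contained Convergence Proof for a Continuous Newton-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Kelley and Liao introduced an ordinary differential equation that blends the Newton direction with the negative gradient of a function $f$. Suppose that the Hessian of $f$ is locally Lipschitz continuous and that the initial point lies in a bounded component of its sublevel set. Their theorem states that the trajectory approaches a connected set of stationary points, and that it converges to a single stationary point if $f$ is real analytic. We give a short, self-contained proof. Earlier treatments of the analytic case rest on the Łojasiewicz gradient inequality, which is usually derived from semianalytic or subanalytic geometry or from resolution of singularities. Here it is obtained in about a page from Weierstrass division and the trace of a matrix.

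**Key words:** *unconstrained optimization, continuous Newton-type method, global convergence, Łojasiewicz gradient inequality, Weierstrass division*

**Mathematics Subject Classification:** *65K10, 34D05, 32B05*

## 1 Introduction

A continuous method for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n), \tag{1.1}$$

searches for a stationary point by following the solution of an initial value problem

$$\dot x(t)=d(x(t)),\qquad x(0)=x_0. \tag{1.2}$$

The classical choices of $d$ are $-\nabla f$ and $-(\nabla^2f)^{-1}\nabla f$. In [15], Zhang, Kelley and Liao took a convex combination of the two, with a weight governed by the smallest eigenvalue of the Hessian. Under the assumptions recalled in Section 2, they proved that the trajectory exists for all $t\ge0$, approaches a connected set of stationary points, and has a limit when $f$ is real analytic ([15], Theorems 2.2, 3.4 and 3.6).

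The last assertion is the deep one. Near a degenerate stationary point the method is exactly the gradient flow, and for merely smooth $f$ a bounded gradient trajectory need not converge (see [1]). Łojasiewicz [12] settled the analytic case by means of his inequality [11]

$$\|\nabla f(x)\|\ge c\,|f(x)-f(p)|^{\sigma}\quad\text{near }p,\qquad c>0,\quad \sigma<1. \tag{1.3}$$

Absil, Mahony and Andrews [1] and Lageman [8] extended his argument to curves satisfying an angle condition; see also [2]. These results give the quickest existing route to the analytic case of [15]. Like [15], that route imports (1.3), and most of the work lies there.

Several proofs of (1.3) are available. Bierstone and Milman derived it from the theory of subanalytic sets ([3], Proposition 6.8), and Valette's recent account ([14], Corollary 2.2.9) goes through cell decomposition and curve selection. The proofs in [4], Theorem 2.7, and in Feehan [6] use resolution of singularities. The work closest to ours is that of Lejeune-Jalabert and Teissier ([9], Complément 1), who complexify $f$ and apply their theory of integral dependence on ideals. Denkowski ([5], Section 2), following Płoski, gives a more elementary argument with branched coverings and Puiseux parametrizations, for isolated complex critical points.

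In this paper we prove the theorem of [15] without importing (1.3). The main step is to show that a nonzero analytic germ $f$ satisfies an identity

$$f\cdot Q\Big(\frac{\partial_1f}{f},\dots,\frac{\partial_nf}{f}\Big)=1, \tag{1.4}$$

where $Q$ is a polynomial with analytic coefficients. Taking absolute values then gives (1.3). If no such identity existed, we could construct an identity matrix of positive size and trace zero in characteristic zero. Deducing (1.3) from an algebraic relation between $f$ and its derivatives is the point of view of [5, 9]. Our contribution is the direct proof of the relation, which we have not seen elsewhere. Its only analytic ingredient is Weierstrass division, whose standard short proof is included.

Section 2 describes the method and writes its direction in a convenient form. Section 3 contains the convergence proofs, and Section 4 compares them with the earlier ones. Two routine proofs are placed in the Appendix.

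## 2 The Continuous Newton-type Method

Throughout, $\|\cdot\|$ is the Euclidean norm and $S=\{x:\nabla f(x)=0\}$. Fix $x_0\in\mathbb R^n$, and let $L$ be the connected component of $\{x:f(x)\le f(x_0)\}$ containing $x_0$.

**Assumptions:**

(A1) $\nabla^2f$ is locally Lipschitz continuous on $\mathbb R^n$.

(A2) $L$ is bounded.

Since $L$ is closed, (A2) makes it compact. In [15], (A2) is imposed for every $x_0$ and $f$ is also assumed to be bounded below. We need only (A1) and (A2).

Write $H(x)=\nabla^2f(x)$, and let $\lambda(x)$ be its smallest eigenvalue. Given constants $0<\delta_1<\delta_2$, the method of [15] is (1.2) with

$$d=-\alpha H^{-1}\nabla f-(1-\alpha)\nabla f,\qquad 
\alpha=\min\Big\{1,\max\Big\{0,\frac{\lambda-\delta_1}{\delta_2-\delta_1}\Big\}\Big\}, \tag{2.1}$$

where the Newton term is omitted if $\alpha=0$. As $\alpha$ vanishes wherever $\lambda\le\delta_1$, the direction is given on all of $\mathbb R^n$ by one formula:

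$$d=-P\nabla f,\qquad P=\alpha\big(H+\max\{\delta_1-\lambda,0\}I\big)^{-1}+(1-\alpha)I. \tag{2.2}$$

The matrix being inverted has all its eigenvalues at least $\delta_1$, so $P$ is symmetric positive definite. Moreover, $\lambda=\min_{\|v\|=1}v^THv$ is a Lipschitz function of $H$. Under (A1), $P$ and $d$ are therefore compositions of locally Lipschitz maps.

By compactness, the eigenvalues of $P$ on $L$ lie in some interval $[a,b]$ with $a>0$. Hence a solution of (1.2) lying in $L$ satisfies

$$-\frac{d}{dt}f(x(t))\ge a\|\nabla f(x(t))\|^2,\qquad \|\dot x(t)\|\le b\|\nabla f(x(t))\|. \tag{2.3}$$

**Theorem 2.1.** *Under (A1) and (A2), problem (1.2) with the direction (2.1) has a unique solution $x(t)$ on $[0,+\infty)$, and this solution stays in $L$. If $x_0\in S$, it is constant. Otherwise it never meets $S$ and $f(x(t))$ is strictly decreasing; in particular, it is not periodic.*

*Proof.* This is proved in the Appendix. □

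## 3 Convergence Analysis

From now on, $x(t)$ denotes the solution given by Theorem 2.1.

**Definition 3.1.** The $\omega$-limit set of $x(t)$ is the set of its cluster points as $t\to+\infty$, namely

$$\Omega=\bigcap_{\tau\ge0}\overline{\{x(t):t\ge\tau\}}.$$

We begin with a general function $f$.

**Theorem 3.2.** *Under (A1) and (A2), the set $\Omega$ is nonempty, compact and connected, and $\operatorname{dist}(x(t),\Omega)\to0$. Moreover, $f(x(t))$ tends to a finite limit $\bar f$, and*

$$\Omega\subseteq\{x:f(x)=\bar f\}\cap S\cap L.$$

*Proof.* The set $\Omega$ is a decreasing intersection of nonempty compact connected subsets of $L$, so it is nonempty, compact and connected. If the distance did not tend to zero, compactness of $L$ would give a cluster point outside $\Omega$.

Being monotone and bounded, $f(x(t))$ has a finite limit $\bar f$, and $f=\bar f$ on $\Omega$. By (2.3), the function $\|\nabla f(x(t))\|^2$ is integrable on $[0,+\infty)$, and its derivative $2\nabla f^TH\dot x$ is bounded. It therefore tends to zero, since otherwise it would exceed a fixed positive number on infinitely many disjoint intervals of a fixed length (this is Barbălat's argument). Thus $\Omega\subseteq S$. □

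**Corollary 3.3.** *Under (A1) and (A2), if $\Omega$ contains an isolated point of $S\cap L$ or a strict local minimizer of $f$, then $x(t)$ converges to that point.*

*Proof.* By Theorem 3.2, such a point is isolated in the connected set $\Omega$, and so is its only element. □

We now turn to analytic functions. Let $\mathcal O_k$ be the ring of real power series in $x_1,\dots,x_k$ that converge near the origin, with $\mathcal O_0=\mathbb R$. It is an integral domain. Two lemmas are needed. The first is a weak form of the Weierstrass division theorem.

**Lemma 3.4.** *Let $k\ge1$ and $0\ne g\in\mathcal O_k$. After an invertible linear change of $x_1,\dots,x_k$, we have*

$$\mathcal O_k=\mathcal O_{k-1}[x_k]+g\,\mathcal O_k.$$

*Proof.* The standard argument is recalled in the Appendix. □

The second lemma is linear algebra. Its model is $u=z^m$ in $\mathbb R[z]/(z^{2m})$, where the derivative $mz^{m-1}$ is not a multiple of $u$.

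**Lemma 3.5.** *Let $A\neq0$ be a finite-dimensional commutative algebra with identity over a field $K$ of characteristic zero. Let $u=q(z)$, where $q\in K[X_1,\dots,X_s]$ and $z=(z_1,\dots,z_s)\in A^s$. If*

$$\{v\in A:uv=0\}=uA,$$

*then $(\partial_iq)(z)\notin uA$ for some $i$.*

*Proof.* Choose a basis $ue_1,\dots,ue_m$ of $uA$. This space is both the kernel and the image of multiplication by $u$. Hence $u^2=0$, and $ue_1,\dots,ue_m,e_1,\dots,e_m$ is a basis of $A$. In particular $m\ge1$. In this basis, multiplication by $v\in A$ has a matrix of the form

$$\begin{pmatrix}M_v&D_v\\0&M_v\end{pmatrix},$$

whose $m\times m$ blocks depend $K$-linearly on $v$ and satisfy

$$M_{vw}=M_vM_w,\qquad D_{vw}=M_vD_w+D_vM_w,\qquad D_1=0,\qquad M_u=0,\qquad D_u=I.$$

The matrices $M_v$ commute with one another, because $A$ is commutative. The product rule for $D$ and the cyclic invariance of the trace therefore give

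$$\operatorname{tr}D_{v_1\cdots v_l}=\sum_{j=1}^l\operatorname{tr}\big(M_{\prod_{i\ne j}v_i}\,D_{v_j}\big).$$

Applying this to each monomial of $q$, we get

$$m=\operatorname{tr}D_u=\sum_{i=1}^s\operatorname{tr}\big(M_{(\partial_iq)(z)}\,D_{z_i}\big). \tag{3.1}$$

Now $m\ne0$ in $K$, whereas $M_v=0$ for every $v\in uA$. So some $(\partial_iq)(z)$ lies outside $uA$. □

The two lemmas yield the identity (1.4), and with it the gradient inequality.

**Proposition 3.6.** *Let $0\ne f\in\mathcal O_n$ and $f(0)=0$. Then (1.4) holds in the fraction field of $\mathcal O_n$ for some polynomial $Q$ with coefficients in $\mathcal O_n$. Consequently, there are $c,r>0$ and an integer $N\ge1$ such that*

$$\|\nabla f(x)\|\ge c\,|f(x)|^{1-1/N}\qquad\text{whenever }\|x\|\le r\text{ and }f(x)\ne0. \tag{3.2}$$

*Proof.* Put $\xi_i=\partial_if/f$, and consider the subring $B=\mathcal O_n[\xi_1,\dots,\xi_n]$ of the fraction field. It is unaffected by linear changes of coordinates. Identity (1.4) says that $f$ is invertible in $B$. Suppose that it is not. Then $C=B/f^2B$ is a nonzero ring. Since $f$ can be cancelled in the domain $B$,

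$$\{v\in C:fv=0\}=fC. \tag{3.3}$$

We shall contradict Lemma 3.5.

*Step 1: replacing $f$ by a polynomial.* Let $J$ be the kernel of $\mathcal O_n\to C$. Choose linear coordinates and an integer $k\ge0$, with $k$ as small as possible, such that

$$\mathcal O_n=\mathcal O_k[x_{k+1},\dots,x_n]+J^2. \tag{3.4}$$

Such a choice exists, as (3.4) holds for $k=n$. We claim that $\mathcal O_k\cap J=0$. For $k=0$ this follows from $1\notin J$. If $k\ge1$ and $0\ne g\in\mathcal O_k\cap J$, apply Lemma 3.4 to $g^2$. After a linear change of the first $k$ variables, it gives $\mathcal O_k\subseteq\mathcal O_{k-1}[x_k]+J^2$. Then (3.4) holds with $k-1$, contrary to minimality.

Thus $\mathcal O_k$ embeds in $C$. By (3.4), $C$ is generated over $\mathcal O_k$ by the classes of

$$x_{k+1},\dots,x_n,\ \xi_1,\dots,\xi_n. \tag{3.5}$$

Write $f=q+h$ with $q\in\mathcal O_k[x_{k+1},\dots,x_n]$ and $h\in J^2$. By the product rule, every $\partial_ih$ lies in $J$. If $z$ denotes the tuple of classes of $x_{k+1},\dots,x_n$, we therefore have, in $C$,

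$$q(z)=f,\qquad(\partial_iq)(z)=f\xi_i\quad(k<i\le n). \tag{3.6}$$

*Step 2: passing to finite dimension.* Among the generators (3.5) of $C$, choose a maximal subfamily, possibly empty, that is algebraically independent over $\mathcal O_k$. It generates a polynomial ring $T\subseteq C$ over $\mathcal O_k$. This ring is a domain, and its fraction field $K$ contains $\mathbb R$. Let

$$A=(T\setminus\{0\})^{-1}C$$

be the ring of fractions of $C$ with denominators in $T\setminus\{0\}$. It is a $K$-algebra, and it is nonzero because no denominator is zero in $C$. By maximality, every generator (3.5) is a root of a nonzero polynomial over $T$. So $A$ is generated over $K$ by finitely many algebraic elements, and $\dim_KA<\infty$.

Property (3.3) passes to $A$. Indeed, $f^2=0$ in $A$. Conversely, if $f\cdot(v/w)=0$, then $fw'v=0$ in $C$ for some denominator $w'$, whence $w'v\in fC$ and $v/w\in fA$. Lemma 3.5 thus applies with $u=f=q(z)$, and it contradicts (3.6). This proves (1.4).

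*Step 3: taking absolute values.* Let $N\ge1$ bound the degree of $Q$. After multiplication by $f^N$, (1.4) is an identity of convergent power series. Hence (1.4) holds at every point near $0$ at which $f\ne0$. The coefficients of $Q$ are bounded near $0$, so at these points

$$1\le\Gamma\,|f|\,\max\{1,\|\nabla f\|/|f|\}^N$$

for a constant $\Gamma>0$. On a small ball we have $\Gamma|f|<1$, so the maximum must equal its second entry. This is (3.2) with $c=\Gamma^{-1/N}$. □

We can now prove convergence to a single point. Note that an analytic function satisfies (A1) automatically.

**Theorem 3.7.** *If $f$ is real analytic on $\mathbb R^n$ and (A2) holds, then $x(t)$ converges to a stationary point of $f$ as $t\to+\infty$, and the trajectory has finite length.*

*Proof.* We may assume $x_0\notin S$. Choose $p\in\Omega$, which is stationary by Theorem 3.2. After a translation and the subtraction of a constant, $p=0$ and $f(0)=0$. By Theorems 2.1 and 3.2, $f(x(t))$ decreases strictly to $0$, so it is always positive. In particular the germ of $f$ at $0$ is nonzero, and Proposition 3.6 provides $c$, $r$ and $N$. Set

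$$E(t)=\frac{Nb}{ac}\,f(x(t))^{1/N}.$$

This function decreases to $0$. Whenever $\|x(t)\|\le r$, (2.3) and (3.2) give

$$-\dot E\ \ge\ \frac bc\,f^{1/N-1}\|\nabla f\|^2\ \ge\ b\|\nabla f\|\ \ge\ \|\dot x\|. \tag{3.7}$$

Consider the locally Lipschitz function

$$V(t)=\min\{\|x(t)\|,r\}+E(t).$$

Its first term has derivative at most $\|\dot x\|$ almost everywhere, and is locally constant where $\|x(t)\|>r$. By (3.7), $\dot V\le0$ almost everywhere, so $V$ is nonincreasing. Since $0\in\Omega$, $V$ tends to $0$ along a sequence $t_i\to+\infty$. Hence $V(t)\to0$, and so $x(t)\to0$. Finally, (3.7) now holds for all large $t$, and integrating it shows that the length is finite. □

The sources of these steps are as follows. Estimate (3.7) is Łojasiewicz's [12], in the form used in [1]. Viewing a descent flow as a gradient flow for a variable metric, as in (2.2), is standard (see [2]). Steps 1 and 2 adapt the usual Noether normalization of analytic algebras (see [7]). Formula (3.1) is a finite-dimensional form of the fact that $df/f$ has a nonzero residue at a zero of $f$, and the idea of expressing residues as traces is due to Tate [13] and Lipman [10]. None of their results is assumed above.

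## 4 Concluding Remarks

Theorems 2.1, 3.2 and 3.7 contain the existence and convergence theorems of [15] for the method (2.1), with no added hypothesis. On the dynamical side, formula (2.2) removes the case analysis at the thresholds $\delta_1$ and $\delta_2$, as well as the distinction between limit points with and without a positive definite Hessian. The energy estimate (2.3) replaces LaSalle's theorem, and the monotone function $V$ replaces the exit-time argument. These changes tighten a classical scheme.

The main simplification is Proposition 3.6. It replaces the theory behind the gradient inequality by division of power series, one ring of fractions and one trace. The proof uses no semianalytic or subanalytic sets, curve selection, Puiseux series, blow-ups or valuations, nor even the Noetherian property of $\mathcal O_n$. Because it argues by contradiction, it gives no bound on the exponent $N$. The convergence theorem does not require one.

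## Appendix

**Proof of Theorem 2.1.** By (2.2), $d$ is locally Lipschitz continuous, so the Picard–Lindelöf theorem gives a unique maximal solution. Along it,

$$\frac{d}{dt}f(x(t))=-\nabla f^TP\,\nabla f\le0.$$

The forward trajectory is thus a connected subset of $\{f\le f(x_0)\}$ containing $x_0$. It therefore stays in the compact set $L$ and exists for all $t\ge0$. Each point of $S$ is an equilibrium, so by uniqueness a solution that meets $S$ is constant. For any other solution, (2.3) shows that $f(x(t))$ is strictly decreasing. □

**Proof of Lemma 3.4.** We follow the usual contraction argument (see [7]). Choose the $x_k$-axis in a direction on which the lowest nonzero homogeneous part of $g$ does not vanish. Then $g(0,\dots,0,x_k)=x_k^m e(x_k)$ with $e(0)\ne0$. Dividing $g$ by the unit $e$, we may assume that

$$g=x_k^m-w,$$

where every monomial of $w$ contains one of $x_1,\dots,x_{k-1}$. (If $k=1$, then $w=0$.)

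Let $h\in\mathcal O_k$. For positive radii $\rho=(\rho_1,\dots,\rho_k)$, put

$$\Big\|\sum_\nu c_\nu x^\nu\Big\|_\rho=\sum_\nu|c_\nu|\rho^\nu .$$

The series of finite norm form a Banach algebra contained in $\mathcal O_k$. Choose $\rho$ so that $h$ and $w$ have finite norm, and then shrink $\rho_1,\dots,\rho_{k-1}$ until $\|w\|_\rho\le\rho_k^m/2$. Starting from $h_0=h$, define

$$h_j=x_k^mq_j+r_j\quad\text{with }\deg_{x_k}r_j<m,\qquad h_{j+1}=wq_j.$$

Since $\|h_j\|_\rho=\rho_k^m\|q_j\|_\rho+\|r_j\|_\rho$, we have $\|h_{j+1}\|_\rho\le\frac12\|h_j\|_\rho$, and both $\sum q_j$ and $\sum r_j$ converge in norm. Summing the identities $h_j-h_{j+1}=gq_j+r_j$ gives

$$h=g\sum_jq_j+\sum_jr_j\ \in\ g\,\mathcal O_k+\mathcal O_{k-1}[x_k].\qquad\square$$
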